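# On the Number of Reported Minimizers Needed to Locate the Minimizer of a Sum of Known and Unknown Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a known convex function on $\mathbb R^n$ is added to an unknown $\sigma$-strongly convex function, the minimizer of the unknown function confines the minimizer of the sum to a region, which may be large. We determine how much further information of the same kind is needed to make this region small. A *report* is the minimizer of the unknown function plus a chosen linear term. Suppose the known function is $C^2$, the $i$-th largest eigenvalue of its Hessian is everywhere at most $\lambda_i$, and each function has a minimizer in a given ball of radius $R$. Put $\lambda_{n+1}=0$. For deterministic procedures, the worst-case number of reports needed to reach radius $\epsilon\le R/64$ is

$$\min_{1\le j\le m\le n+1}\Big\{\,j+\Big(\frac1\sigma\sum_{j\le i<m}\lambda_i\Big)^{1/3}+\Big(\frac{m\lambda_m}{\sigma}\Big)^{1/2}\Big\},$$

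up to rounding and factors polylogarithmic in $n$, $\lambda_1/\sigma$ and $R/\epsilon$. This holds for every dimension and every sequence of eigenvalue bounds. The answer can be polynomially larger than it is for quadratic known functions obeying the same bounds. For $\lambda_i=\sigma\kappa i^{-a}$, in sufficiently large polynomial dimension, the exponent of $\kappa$ jumps from $1/3$ at $a=1$ to $1/2$ for every $0\le a<1$.

## I. Introduction

In distributed learning and control, the party that must minimize an objective often holds only one of its summands. Kuwaranancharoen and Sundaram [1] considered a known convex function $f^k$ together with an unknown strongly convex function $f^u$ whose minimizer lies in a given set. They derived a region containing the minimizer of $f^k+f^u$, and proposed its size as a measure of the error of any estimate drawn from it. Regions for two unknown functions appear in [2]. Zamani, Glineur and Hendrickx [3] obtained exact descriptions of such sets. Their results show that the minimizer of the sum can lie far from the individual minimizers, by a factor of the order of the square root of the condition number.

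One minimizer location is therefore not enough in general. We ask how many are needed, and how much the known function helps. The holder of $f^u$ is asked to report the minimizer of $f^u(x)+\langle s,x\rangle$ for vectors $s$ of our choice. Up to logarithms, cutting-plane methods [4] need $n$ reports, and acceleration [5] applied to the dual problem needs $1+\sqrt{\lambda_1/\sigma}$. Neither bound benefits from a known function that is strongly curved in only a few directions.

Two lines of work go beyond these classical bounds. Liu et al. [6] minimize a $\sigma$-strongly convex quadratic with eigenvalues $\lambda_j$ using about $\min_j\{j+\sqrt{\lambda_j/\sigma}\}$ gradients, with extensions to Lipschitz Hessians. There the spectrum belongs to the function being queried. More recently, [7]–[9] showed that a small known feasible set improves first-order complexity, for example from $T^{-2}$ to nearly $T^{-3}$ for smooth functions on the $\ell_1$ ball. These works do not determine what eigenvalue bounds on a known nonquadratic summand are worth.

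We prove that the answer is the formula in the abstract, for deterministic procedures, in the worst case over the class, and up to logarithms (Theorems 1 and 2). The upper bound needs no smoothness of $f^u$ and no function values. The lower bound holds even when $f^u$ is quadratic and its values, gradients and proximal points are also available.

If one fixed matrix with eigenvalues $\lambda_i$ dominates all the Hessians of $f^k$, the answer instead takes the form found in [6] (Theorem 3). The gap between the two answers is caused by eigenvectors that turn as $x$ moves, and it persists although we know exactly how they turn. The main new ingredient is a convex function, built from flows on a tree, that exhibits this effect (Lemma 6).

Our algorithm is an accelerated level method [10] with accuracy certificates [11]. The idea of pairing acceleration with a stable center of nested sets is taken from [8]. Our potential is a variant of the Wills functional [12], and a related potential was used for contextual search in [13]. The lower bound uses a quadratic chain split between two functions, as in [14], [15], and the restricted isometry argument for subtrees from [16].

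### An Example Scenario

An analyst wishes to fit a model to two data sets, but can read only the first. The owner of the second will not release data, but will refit its own regularized model with a linear penalty chosen by the analyst and publish the fitted parameters. With no penalty, this is the information studied in [1]. Refitting is costly, so the analyst wants to know in advance how many refits will guarantee an accurate estimate of the pooled model. Our results answer this in terms of the curvature of the analyst's own loss.

## II. Notation and Preliminaries

### A. Sets

We write $\bar{\mathcal B}(x,r)$ for a closed Euclidean ball, $\operatorname{dist}(x,S)$ for the distance from $x$ to $S$, and $\operatorname{proj}_S$ for the projection onto a closed convex set $S$. The letters $c,C$ denote positive absolute constants whose values may change. Logarithms are natural.

### B. Linear Algebra

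The $i$-th largest eigenvalue of a symmetric matrix $H$ is $\operatorname{eig}_i(H)$. Restricting a quadratic form to a subspace does not increase $\operatorname{eig}_i$. The sum of the $i$ largest eigenvalues is a convex function of $H$.

### C. Convex Functions and Log-Concave Densities

The conjugate of $g$ is $g^*(s)=\sup_x\{\langle s,x\rangle-g(x)\}$, and we use its standard properties [17]. A nonnegative function with an $L$-Lipschitz gradient satisfies $\|\nabla g\|^2\le 2Lg$. We also need three published results.

* **(F1)** Marginals of log-concave functions are log-concave [18].
* **(F2)** Under a log-concave density, a closed half-space containing the mean has probability at least $1/e$ [19].
* **(F3)** Let $\Psi$ be $C^2$ on $\mathbb R^q$, with Hessian between two positive multiples of the identity. With expectations under the density proportional to $e^{-\Psi}$, the inverse logarithmic Sobolev inequality [20, Theorem 1] states that
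$$\log\int e^{-\Psi}+\mathbb E\Psi\le \tfrac q2\log(2\pi e)-\tfrac12\,\mathbb E\log\det\nabla^2\Psi .$$

## III. Problem Statement

Let $\mathcal A=\bar{\mathcal B}(0,R)\subset\mathbb R^n$. As in [1], $\mathcal S(\mathcal A,\sigma)$ is the set of finite $\sigma$-strongly convex functions with minimizer in $\mathcal A$.

Fix $\lambda_1\ge\dots\ge\lambda_n\ge\lambda_{n+1}=0$. Let $\mathcal F(\lambda)$ be the set of convex $C^2$ functions $f^k$ that have a minimizer in $\mathcal A$ and satisfy

$$\operatorname{eig}_i(\nabla^2f^k(x))\le\lambda_i\qquad\text{for all }x\in\mathbb R^n,\ i\le n .$$

A deterministic procedure knows $f^k$, $\mathcal A$ and $\sigma$. It chooses vectors $s$ adaptively and receives the reports

$$r(s)=\arg\min_x\{f^u(x)+\langle s,x\rangle\}.$$

After $t$ reports, the set of possible minimizers is

$$\mathcal M_t=\{\arg\min(f^k+g):\ g\in\mathcal S(\mathcal A,\sigma)\text{ is consistent with the reports}\}.$$

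Thus $\mathcal M_0$ is the set $\mathcal M$ of [1].

Let $N(f^k,\epsilon)$ be the least $t$ for which some procedure ensures, for every $f^u\in\mathcal S(\mathcal A,\sigma)$, that $\mathcal M_t$ lies in a ball of radius $\epsilon$. Only reports are counted, and computation with $f^k$ is unrestricted. Our goal is to determine

$$N(\lambda,\epsilon)=\sup_{f^k\in\mathcal F(\lambda)}N(f^k,\epsilon).$$

Define

$$U=\min_{1\le j\le m\le n+1}\Big\{j+\Big(\frac1\sigma\sum_{j\le i<m}\lambda_i\Big)^{1/3}+\Big(\frac{m\lambda_m}\sigma\Big)^{1/2}\Big\},\qquad \Lambda=\log\big(en(1+\lambda_1/\sigma)\big).\tag{1}$$

**Remark 1.** Replacing each function $g(x)$ by $g(tx)/(\sigma t^2)$ divides Hessians by $\sigma$ and lengths by $t$. In the lemmas and proofs we therefore take $\sigma=1$, and choose $R$ as convenient. We also abbreviate $f=f^k$ and $u=f^u$, and write $x^*$ for the minimizer of $f+u$.

## IV. Analysis for General $f^k$: Upper Bound

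### A. Certificates

Define

$$\phi(s)=-\min_x\{u(x)+\langle s,x\rangle\},\qquad P=f+u,\qquad D=f^*+\phi .$$

Then $P(x)+D(s)\ge0$ for all $x,s$. The function $\phi$ is convex, and $\nabla\phi=-r$ is $1$-Lipschitz.

Given the report at $y$, let

$$v_y=\min_s\{f^*(s)-\langle r(y),s\rangle+\tfrac12\|s-y\|^2\},\qquad \omega_y(s)=f^*(s)-\langle r(y),s\rangle-v_y,$$

and let $y^+$ attain the minimum. Convexity and smoothness of $\phi$ give

$$0\le\phi(s)+u(r(y))+\langle r(y),s\rangle\le\tfrac12\|s-y\|^2.$$

Consequently,

$$D(y^+)\le v_y-u(r(y))\le D(p)-\omega_y(p)\qquad\text{for all }p\in\operatorname{dom}f^*.\tag{2}$$

A *$\Delta$-certificate* is a convex combination $\omega=\sum_t\theta_t\omega_{y_t}$ with $\omega\ge-\Delta$ everywhere. We associate with it

$$\bar x=\sum_t\theta_tr(y_t),\qquad \bar s=\sum_t\theta_ty_t^+,\qquad K=\{s:\ f^*(s)+f(\bar x)-\langle s,\bar x\rangle\le\Delta\}.$$

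The set $K$ is nonempty, compact and convex.

**Lemma 1.** *For a $\Delta$-certificate, $\|\bar x-x^*\|^2\le2\Delta$, $\ D(\bar s)-\inf D\le\Delta$, and $\{\omega\le0\}\subseteq K$.*

*Proof.* We have $\min\omega=-f(\bar x)-\sum_t\theta_tv_{y_t}\ge-\Delta$. By convexity and (2),

$$P(\bar x)+D(\bar s)\le f(\bar x)+\sum_t\theta_tv_{y_t}\le\Delta.$$

The first two claims follow from $P+D\ge0$ and the strong convexity of $P$. The third follows from $\omega(s)-\min\omega=f^*(s)+f(\bar x)-\langle s,\bar x\rangle$. ∎

### B. A Center for Convex Sets

Fix $\tau>0$ and an affine subspace $Y$ of dimension $q$. For a nonempty compact convex set $S\subset\mathbb R^n$, put

$$W_S(w)=\frac{\operatorname{dist}(w,S)^2}{2\tau^2},\qquad Z(S)=(2\pi\tau^2)^{-q/2}\int_Ye^{-W_S},\qquad z(S)=\mathbb E\operatorname{proj}_S(w).$$

Here $w$ has density proportional to $e^{-W_S}$ on $Y$. When $q=0$, integration means evaluation. The functional $Z$ is increasing in $S$. Comparing $S$ with one of its points shows that $Z(S)\ge e^{-\varrho^2/(2\tau^2)}$ whenever $S$ lies within distance $\varrho$ of $Y$.

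**Lemma 2.** *If $S'\subseteq S$ is nonempty, compact and convex, and $\operatorname{dist}(z(S),S')>5\tau$, then $Z(S')\le\frac34Z(S)$.*

*Proof.* Choose a unit vector $g$ with $\langle g,s-z(S)\rangle>5\tau$ on $S'$. Put

$$\zeta(w)=\langle g,w-\operatorname{proj}_Sw\rangle=\tau^2\langle g,\nabla W_S(w)\rangle.$$

By (F1), $I(t)=\int_Ye^{-W_S(w+tg)}dw$ is log-concave. Its logarithmic derivative at $0$ is $-\mathbb E\zeta/\tau^2$. Since $\nabla W_S$ is $\tau^{-2}$-Lipschitz,

$$\mathbb E\,e^{-t\zeta/\tau^2-t^2/(2\tau^2)}\le I(t)/I(0)\le e^{-t\mathbb E\zeta/\tau^2}.$$

Markov's inequality with $t=3\tau$ gives $\Pr(\zeta-\mathbb E\zeta\le-3\tau)\le e^{-9/2}$. By (F2), the event

$$\langle g,\operatorname{proj}_Sw-z(S)\rangle=\langle g,w-\mathbb Ew\rangle-(\zeta-\mathbb E\zeta)\le3\tau$$

therefore has probability at least $e^{-1}-e^{-9/2}>1/3$.

On this event, $\operatorname{proj}_Sw$ is at distance at least $2\tau$ from $S'$. For every $s\in S$ we have $\|w-s\|^2\ge\operatorname{dist}(w,S)^2+\|\operatorname{proj}_Sw-s\|^2$. Hence $W_{S'}\ge W_S+2$ on the event, and $Z(S')/Z(S)\le\frac23+\frac13e^{-2}<\frac34$. ∎

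The eigenvalue bounds enter through the next lemma.

**Lemma 3.** *Let $f\in\mathcal F(\lambda)$. For every $Y$, $\tau$ and $\nu>0$,*

$$\log Z(K)\le\frac{\nu\Delta}{\tau^2}+\sum_{i\le q}\log(1+\lambda_i/\nu).$$

*Proof.* The case $q=0$ is trivial. Let $V$ be the direction space of $Y$, and let $f_V(x)=f(\bar x+x)-f(\bar x)$ for $x\in V$. Then $f_V^*\ge0$, and $f_V^*\le\Delta$ on $\operatorname{proj}_VK$. With $\beta=\nu/\tau^2$, define on $V$

$$\Psi(w)=\min_{s\in V}\Big\{\beta f_V^*(s)+\frac{\|w-s\|^2}{2\tau^2}\Big\}.$$

Projection onto $V$ does not increase distances, so $Z(K)\le e^{\beta\Delta}(2\pi\tau^2)^{-q/2}\int_Ve^{-\Psi}$.

The conjugate of $\Psi$ is $\beta f_V(x/\beta)+\tau^2\|x\|^2/2$. Thus $\Psi$ is $C^2$, and with $a_i=\lambda_i/\nu$,

$$\tau^2\le\operatorname{eig}_i\big((\nabla^2\Psi)^{-1}\big)\le\tau^2(1+a_i).$$

Since $\Psi\ge0$, smoothness and integration by parts give

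$$\mathbb E\Psi\ge\frac{\tau^2}2\mathbb E\|\nabla\Psi\|^2=\frac{\tau^2}2\mathbb E\operatorname{tr}\nabla^2\Psi\ge\frac12\sum_{i\le q}\frac1{1+a_i}.$$

Now (F3) yields

$$\log\Big((2\pi\tau^2)^{-q/2}\int_V e^{-\Psi}\Big)\le\frac12\sum_{i\le q}\Big(\log(1+a_i)+\frac{a_i}{1+a_i}\Big)\le\sum_{i\le q}\log(1+a_i).\qquad∎$$

### C. Improving a Certificate

**Lemma 4.** *Let $f\in\mathcal F(\lambda)$ and $T\ge1$. Suppose we hold a $\Delta$-certificate $\omega$, with $\Delta>0$, whose set $K$ lies within distance $\varrho$ of a $q$-dimensional affine subspace $Y$. Then a $\Delta/2$-certificate can be obtained with at most*

$$C\Big(T+\frac{\varrho^2}{T\Delta}+\sum_{i\le q}\log(1+\lambda_i/T^2)\Big)$$

*further reports.*

*Proof.* Set $\alpha=1/(2T)$, $\delta=\sqrt{T\Delta}$ and $\tau=\delta/5$. Start with $p=\bar s$ and $S=\{\omega\le-\Delta/2\}\subseteq K$.

While $S$ is nonempty, compute $z=z(S)$, request the report at $y=(1-\alpha)p+\alpha z$, and replace $S$ by $S\cap\{\omega_y\le-\Delta/2\}$. If the new set is nonempty, there are two cases.

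(a) Suppose it contains a point $z'$ with $\|z'-z\|\le\delta$. Put $p'=(1-\alpha)p+\alpha z'$. By the definition of $v_y$ and convexity,

$$0\le\omega_y(p')+\tfrac12\|p'-y\|^2\le(1-\alpha)\omega_y(p)-\frac{\alpha\Delta}2+\frac{\alpha\Delta}4 .$$

Hence $\omega_y(p)\ge\Delta/(8T)$. We replace $p$ by $y^+$, which by (2) lowers $D(p)$ by at least $\Delta/(8T)$. By Lemma 1, this happens at most $8T$ times.

(b) Otherwise we keep $p$, and Lemma 2 multiplies $Z(S)$ by at most $3/4$. Since $Z(S)$ never increases, this happens at most $C(\log Z(K)+\varrho^2/(2\tau^2))$ times. We bound $\log Z(K)$ by Lemma 3 with $\nu=T^2$.

So $S$ becomes empty within the stated number of reports. At that point, the maximum of $\omega$ and the new functions $\omega_y$ exceeds $-\Delta/2$ everywhere. By the theorem of the alternative for convex inequalities [17, Theorem 21.1], some convex combination of them is at least $-\Delta/2$ everywhere. ∎

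**Theorem 1.** *For every $n$, $\lambda$ and $\epsilon>0$,*

$$N(\lambda,\epsilon)\le C\,U\Lambda\,\log\Big(2+\frac{\lambda_1R^2}{\sigma\epsilon^2}\Big).$$

*Proof.* Request $a=r(0)\in\mathcal A$. Since $v_0\le f^*(0)=-\min f$, we have

$$\omega_0\ge-(f(a)-\min f)\ge-2\lambda_1R^2.$$

This is our first certificate. Lemma 1 applies to every unknown function consistent with the reports, so $\mathcal M_t\subseteq\bar{\mathcal B}(\bar x,\sqrt{2\Delta})$. It remains to halve $\Delta$ with $CU\Lambda$ reports.

Let $j,m$ attain the minimum in (1), and put $q=\lceil m\Lambda\rceil$. Choose $s_0\in K$. Then choose $s_1,\dots,s_q\in K$ in turn, each farthest from the affine hull of its predecessors, stopping early if that hull contains $K$. Let $Y$ be the final hull and $\varrho=\max_{s\in K}\operatorname{dist}(s,Y)$.

Suppose $\varrho>0$. The successive distances are all at least $\varrho$, so $K\cap Y$ contains a $q$-simplex of volume at least $\varrho^q/q!\ge(\varrho/q)^q$. Apply Lemma 3 with $\nu=U^2/m\ge\lambda_m$ and $\tau^2=\nu\Delta/q$. The summands with $i<m$ are at most $\Lambda$, and the others are at most $1$. Therefore

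$$(\varrho/q)^q\le(2\pi\nu\Delta/q)^{q/2}e^{3q},\qquad\text{so}\qquad \varrho^2\le Cq\nu\Delta\le C\Lambda U^2\Delta .$$

The last bound is trivial if $\varrho=0$. Moreover,

$$\sum_{i\le\dim Y}\log(1+\lambda_i/U^2)\le j\Lambda+\frac1{U^2}\sum_{j\le i<m}\lambda_i+\frac{q\lambda_m}{U^2}\le U\Lambda+U+2\Lambda .$$

Lemma 4 with $T=U$ completes the proof. ∎

The three terms of (1) have different sources. The first $j-1$ eigenvalues are paid for by their number, as in a cutting-plane method. The next ones are paid for by their sum. The rest are paid for by the distance from $K$ to a subspace. The factor $m$ in that last term comes from a crude simplex estimate, yet the next section shows that it cannot be removed.

## V. Analysis for General $f^k$: Lower Bound

Let $T\ge1$ and $d\ge4T$ be integers. Consider the following game on $\mathbb R^d$. In round $t=1,\dots,T$, an opponent names a subspace $E_t$ of dimension at most $3T$ that contains $e_1,\dots,e_{t-1}$. We respond with a unit vector $e_t\perp E_t$.

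A smooth convex function $F\ge F(0)=0$ on $\mathbb R^d$ is *$T$-flexible* if we have a strategy that guarantees

$$F^*(e_1+\dots+e_T)\le1 .$$

For example, $T\|x\|^2/2$ is $T$-flexible. We first show that flexibility forces $T$ reports. We then construct flexible functions with far less curvature.

### A. Flexible Functions Require Many Reports

**Lemma 5.** *Let $F$ be $T$-flexible on $\mathbb R^d$, and let $n\ge3d$. Write $x=(x^1,x^2,x^3)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{n-2d}$, and set*

$$\gamma=\frac1{256T},\qquad R=64\gamma,\qquad f(x)=\gamma F\Big(\frac{x^1+x^2}\gamma\Big).$$

*Then $N(f,R/64)\ge T$. This remains true if $u$ is known to be quadratic, its minimizer is given, and a request at $q$ also returns $u(q)$, $\nabla u(q)$ and the minimizers of $u(x)+\langle q,x\rangle+\rho\|x\|^2/2$ for all $\rho\ge0$.*

*Proof.* Take orthonormal $e_1,\dots,e_T\in\mathbb R^d$ and a unit vector $e_{T+1}\in\mathbb R^{n-2d}$, to be chosen below. Define

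$$\ell_0(s)=1-\langle e_1,s^1\rangle,\qquad \ell_T(s)=\langle e_T,s^2\rangle-\langle e_{T+1},s^3\rangle,$$

$$\ell_t(s)=\langle e_t,s^2\rangle-\langle e_{t+1},s^1\rangle\qquad(0<t<T).$$

Their gradients $b_t$ are mutually orthogonal, with $\|b_t\|^2\le2$. Use the weights $w_0=1/(4T)$, $w_T=2\gamma$, and $w_t=1/4$ otherwise. Put

$$M=\frac\gamma TI+\sum_{t=0}^Tw_tb_tb_t^{\top},\qquad a=-w_0b_0,\qquad u(x)=\tfrac12\langle x-a,M^{-1}(x-a)\rangle .$$

Since $0\prec M\preceq I$ and $\|a\|=R$, we have $u\in\mathcal S(\mathcal A,1)$. Up to an additive constant, which we drop,

$$\phi(s)=\frac12\sum_tw_t\ell_t(s)^2+\frac\gamma{2T}\|s\|^2 .$$

*Answering the requests.* Obtain $e_1$ from the game with $E_1=\{0\}$, and reveal $a$. When the $j$-th request $q_j$ arrives, for $j<T$, let $E_{j+1}$ be the span of $e_1,\dots,e_j$ and the first two blocks of $q_1,\dots,q_j$. Obtain $e_{j+1}$ from the game. After $T-1$ requests, choose $e_{T+1}$ orthogonal to all their third blocks.

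These choices make $q_j\perp b_t$ for all $t>j$. Each $b_t$ is an eigenvector of $M$, and $M=(\gamma/T)I$ on their orthogonal complement. So for any scalar function $g$, the vectors $g(M)q_j$ and $g(M)a$ are determined by $q_j$ and $b_0,\dots,b_j$, which are already fixed. All the answers listed in the lemma are computed from such vectors. They are therefore consistent with the final $u$, for either sign of $e_{T+1}$.

*Locating the minimizer.* We have $f^*(s)=\gamma F^*(s^1)\ge0$ if $s^1=s^2$ and $s^3=0$, and $f^*(s)=\infty$ otherwise. At $s^1=s^2=e_1+\dots+e_T$, $s^3=0$, flexibility gives $D(s)\le3\gamma$.

On $\operatorname{dom}f^*$ we have $\sum_t\ell_t=1$. If $\ell_T(s)\le1/2$ there, the Cauchy–Schwarz inequality and $\sum_{t<T}1/w_t\le8T$ give $D(s)\ge1/(64T)=4\gamma$. Hence the minimizer $s^*$ of $D$ has $\ell_T(s^*)>1/2$.

The optimality conditions give $x^*=-\nabla\phi(s^*)$, whose third block is $2\gamma\ell_T(s^*)e_{T+1}$. The two signs of $e_{T+1}$ thus produce two points of $\mathcal M_{T-1}$ more than $2\gamma=R/32$ apart. ∎

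### B. Flexible Functions with Decaying Spectrum

Our responses in the game will follow a path in a tree whose nodes carry unit vectors. We need a convex function that is small at every path, yet strongly curved in all but a few directions at every mixture of paths.

**Lemma 6.** *For all $T\ge1$ and $d\ge4T$, there is a $T$-flexible $C^\infty$ function $F$ on $\mathbb R^d$ such that*

$$\operatorname{eig}_i(\nabla^2F(x))\le C(\log d)^5\Big(\frac Ti+\frac{T^2}d\Big)\qquad\text{for all }x\text{ and all }i\le d.$$

*Proof.* Put $L=\log d>1$ and $k=\lfloor d/(2\log(2d+1))\rfloor$. If $k<T$, then $T\|x\|^2/2$ satisfies the bound. Assume $k\ge T$.

**Step 1: The tree.** The nodes are the words of length $1,\dots,T$ over the alphabet $\{\pm1,\dots,\pm d\}$. The children of a word are its extensions by one letter. For each word $v$ of length less than $T$, including the empty word, take an orthogonal $d\times d$ matrix $O_v$. Assign to the child $(v,\pm i)$ the vector $\pi_{(v,\pm i)}$ equal to $\pm$ the $i$-th column of $O_v$. For a vector $\xi$ indexed by nodes, let $\Pi\xi=\sum_v\xi_v\pi_v$.

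Call a set of nodes *rooted* if it contains the ancestors of each of its nodes. We claim that the matrices can be chosen so that

$$\|\Pi\xi\|\le12\|\xi\|\quad\text{whenever $\xi$ is supported in a rooted set of at most $2k$ nodes.}\tag{3}$$

Choose them independently from Haar measure. For fixed unit vectors $x$ and $\xi$, we can write $\langle x,\Pi\xi\rangle=\sum_v\langle x,O_v\xi^v\rangle$ with $\sum_v\|\xi^v\|^2\le2$. Its moment generating function is at most $e^{t^2/d}$, so it exceeds $6$ with probability at most $e^{-9d}$.

Encoding a depth-first traversal shows that there are at most $(2d+1)^{4k}\le e^{2d}$ rooted sets of at most $2k$ nodes. For each such set, take $1/4$-nets of the unit spheres for $x$ and $\xi$, each with at most $9^d$ points. The restricted operator norm is at most twice the maximum of $\langle x,\Pi\xi\rangle$ over the nets. Since $e^{2d}81^de^{-9d}<1$, the claim follows.

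**Step 2: A convex function on flows.** Let $\mathcal Y$ be the polytope of nonnegative vectors $y$, indexed by nodes, such that the entries of depth one sum to at most $1$ and the entries of the children of each $v$ sum to at most $y_v$. The support of $y\in\mathcal Y$ is rooted. Its entries on any set of pairwise incomparable nodes sum to at most $1$.

A *block* is a downward path $\beta=(v_1,\dots,v_\ell)$ whose length $\ell=|\beta|$ is a power of two and whose depths are $i\ell+1,\dots,(i+1)\ell$ for some integer $i$. There are at most $2L$ possible lengths. Every downward path splits into at most $4L$ blocks.

For a block, put $\mu_i=y_{v_i}-y_{v_{i+1}}$ for $i<\ell$, and $\mu_\ell=y_{v_\ell}$. These are nonnegative and sum to $y_{v_1}$. Define

$$I_\beta(y)=\sum_{i=1}^\ell\mu_i\log\frac{\mu_i}{y_{v_1}},\qquad G_\beta(y)=I_\beta(y)+2Ly_{v_\ell},$$

where terms with $\mu_i=0$ vanish. These functions are continuous and convex on $\mathcal Y$, and

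$$-Ly_{v_1}\le I_\beta(y)\le y_{v_\ell}\log(y_{v_\ell}/y_{v_1})\le0 .\tag{4}$$

Let $\chi(t)=(t+1/d)\log(1+dt)$, so that $\chi'\ge1$ and $\chi''(t)=1/(t+1/d)$. Set

$$\psi(y)=\sum_v\chi(y_v)+\sum_\beta|\beta|\max\{G_\beta(y),0\},\qquad h(x)=\max_{y\in\mathcal Y}\{\langle x,\Pi y\rangle-\psi(y)\}.$$

The function $\psi$ is strongly convex, with $\psi\ge\psi(0)=0$. Hence the maximizer $y(x)$ is unique and Lipschitz in $x$, and $\nabla h(x)=\Pi y(x)$. In particular, $h(0)=0$ and $\nabla h(0)=0$.

If $y$ is the indicator of a path from depth $1$ to depth $T$, only the blocks inside that path contribute, each with $G_\beta=2L$. Thus

$$\psi(y)\le T\chi(1)+4TL^2\le6TL^2.\tag{5}$$

**Step 3: The maximizer has small support.** Put $\rho=\sqrt k/24$. We claim that the support $S$ of $y=y(x)$ has fewer than $k$ nodes whenever $\|x\|<\rho$.

For small $t>0$, the vector $y-t\mathbf 1_S$ lies in $\mathcal Y$. We check that no block term of $\psi$ increases along this segment. If $y_{v_\ell}=0$, the term stays zero by (4). Otherwise $\mu_1,\dots,\mu_{\ell-1}$ are constant along the segment, and

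$$\frac{dG_\beta}{dt}=-\big(\log(y_{v_\ell}/y_{v_1})+2L\big).$$

By (4), this derivative is negative whenever $G_\beta>0$.

Since $\chi'\ge1$, it follows that $\psi(y-t\mathbf 1_S)\le\psi(y)-t|S|$. Optimality of $y$ then gives $|S|\le\langle x,\Pi\mathbf 1_S\rangle$.

Suppose $|S|\ge k$. List $S$ in depth-first preorder, and split the list into at most $2|S|/k$ consecutive runs of at most $k$ nodes. A run together with the ancestors of its first node is rooted, and has at most $k+T\le2k$ nodes. By (3), $\|\Pi\mathbf 1_S\|\le24|S|/\sqrt k$. This forces $\|x\|\ge\rho$, and proves the claim.

**Step 4: The spectrum of $h$.** Fix $x$ with $\|x\|<\rho$ at which $\nabla h$ is differentiable. Write $J=\nabla^2h(x)$ and $y=y(x)$. We show that

$$\operatorname{eig}_i(J)\le CL^2/i .\tag{6}$$

Let $\theta\ge1/d$. Call $v$ *heavy* if $y_v\ge\theta$, and give it the label $\lfloor y_v/\theta\rfloor\in\{1,\dots,d\}$. Call the other nodes *light*.

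A node with label $a$ cannot have two children with that label. So the nodes with label $a$ form disjoint maximal downward paths. Their top nodes are pairwise incomparable, so there are at most $1/(a\theta)$ such paths. Summing over $a$ gives at most $2L/\theta$ paths.

Split these paths into blocks. This partitions the heavy nodes into at most $8L^2/\theta$ *selected* blocks, each satisfying

$$y_{v_1}-y_{v_\ell}<\theta\le y_{v_\ell}.\tag{7}$$

By (4) and (7), $G_\beta(y)>0$ for each selected block. Let $X$ be the span of the restrictions of $y$ to the selected blocks, so that $\dim X\le8L^2/\theta$.

Take $x'$ sufficiently close to $x$, and let $y'=y(x')$. Define

$$\xi_v=y'_v-y_v\ \text{ on light nodes},\qquad \xi_{v_i}=y'_{v_i}-\frac{y'_{v_1}}{y_{v_1}}\,y_{v_i}\ \text{ on each selected block}.$$

Then $y'-y-\xi\in X$. For a convex function $g$ on $\mathcal Y$, write

$$\Gamma(g)=g(y)+g(y')-2g\big((y+y')/2\big)\ge0.$$

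We bound $\|\xi\|^2$ by $\Gamma(\psi)$, treating the two kinds of nodes separately.

(a) At a light node, both $y_v$ and $y'_v$ lie in $[0,\theta]$, where $\chi''\ge1/(2\theta)$. Hence $\xi_v^2\le8\theta\,\Gamma(\chi(y_v))$.

(b) On a selected block, consider the probability vectors

$$p=\frac{\mu}{y_{v_1}},\qquad p'=\frac{\mu'}{y'_{v_1}},\qquad \bar p=\frac{\mu+\mu'}{y_{v_1}+y'_{v_1}},$$

and put $H=\|\sqrt p-\sqrt{p'}\|$. By (7) and continuity, we may assume that $y_{v_1}/2\le y'_{v_1}\le2y_{v_1}$, that $\sum_{i<\ell}p_i$ and $\sum_{i<\ell}p'_i$ are below $\theta/y_{v_1}$, and that $G_\beta>0$ on the segment $[y,y']$.

Relative entropy satisfies $\mathrm{KL}(p\|\bar p)\ge\|\sqrt p-\sqrt{\bar p}\|^2$. Therefore

$$\Gamma(I_\beta)=y_{v_1}\mathrm{KL}(p\|\bar p)+y'_{v_1}\mathrm{KL}(p'\|\bar p)\ge y_{v_1}H^2/4 .$$

Also $\xi_{v_i}=y'_{v_1}\sum_{a<i}(p_a-p'_a)$. The Cauchy–Schwarz inequality gives

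$$\xi_{v_i}^2\le4y_{v_1}^2H^2\cdot2\sum_{a<\ell}(p_a+p'_a)\le16\theta y_{v_1}H^2\le64\theta\,\Gamma(I_\beta).$$

Summing over the block gives at most $64\theta\,\Gamma(|\beta|\max\{G_\beta,0\})$.

All other terms of $\psi$ are convex, so $\|\xi\|^2\le64\theta\,\Gamma(\psi)$. Comparing each of the maximizers $y,y'$ with their midpoint gives $\Gamma(\psi)\le\frac12\langle x'-x,\Pi(y'-y)\rangle$. By Step 3, $\xi$ is supported in a rooted set of at most $2k$ nodes. Thus (3) yields

$$\operatorname{dist}\big(\nabla h(x')-\nabla h(x),\,\Pi X\big)^2\le\|\Pi\xi\|^2\le C\theta\,\langle x'-x,\nabla h(x')-\nabla h(x)\rangle .$$

Put $x'=x+tw$ and let $t\to0$. We obtain

$$\operatorname{dist}(Jw,\Pi X)^2\le C\theta\langle w,Jw\rangle\qquad\text{for all }w.$$

Given $i\le d$, take $\theta=9L^2/i$, so that $\dim X<i$. If $\operatorname{eig}_i(J)>0$, the span of the first $i$ eigenvectors contains some $w\ne0$ with $Jw\perp\Pi X$. For this $w$,

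$$\operatorname{eig}_i(J)\langle w,Jw\rangle\le\|Jw\|^2\le C\theta\langle w,Jw\rangle.$$

This proves (6).

**Step 5: Smoothing and extension to all of $\mathbb R^d$.** Let $h_1\ge h$ be the convolution of $h$ with an even smooth probability density supported in a ball of radius less than $\rho/2$. As this radius tends to zero, so do $h_1(0)$ and $\nabla h_1(0)$. Inequality (6) holds almost everywhere on $\|x\|<\rho$. By convexity of eigenvalue sums,

$$\operatorname{eig}_i(\nabla^2h_1(x))\le CL^3/i\qquad\text{for }\|x\|<\rho/2.$$

Set $B=8TL^2$ and $\eta=16B/\rho^2$, so that $3T/d\le\eta\le CTL^3/d$. Define

$$h_2(x)=h_1(x)-h_1(0)-\langle\nabla h_1(0),x\rangle+\frac\eta2\|x\|^2,\qquad\Psi=h_2^* .$$

The function $\Psi$ is smooth and strongly convex, with $\Psi\ge\Psi(0)=0$. Its gradient is $1/\eta$-Lipschitz. Hence $\|\nabla\Psi\|^2\le2\Psi/\eta<\rho^2/4$ on the bounded open set $\{\Psi<2B\}$.

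Put $\Phi=-\log(1-\Psi/(2B))$ on this set and $\Phi=\infty$ elsewhere, and let $F=\Phi^*$. The function $\Phi$ tends to infinity at the boundary of its domain, and $\nabla^2\Phi\succeq\nabla^2\Psi/(2B)$. So $F$ is finite and $C^\infty$, with $F\ge F(0)=0$. For any $x$, with $s=\nabla F(x)$,

$$\nabla^2F(x)=\nabla^2\Phi(s)^{-1}\preceq2B\,\nabla^2h_2(\nabla\Psi(s)).$$

It follows that $\operatorname{eig}_i(\nabla^2F(x))\le2B(CL^3/i+\eta)$, which is the required bound.

**Step 6: Flexibility.** Start at the empty word. In round $t$, the columns of the current matrix $O_v$ form an orthonormal basis. One of them, $\pi$, therefore satisfies $\|\operatorname{proj}_{E_t}\pi\|^2\le3T/d<1$. Let $e_t$ be its normalized projection onto $E_t^\perp$. Then $\|\pi-e_t\|^2\le6T/d$.

Change the signs of both vectors if necessary, so that $\pi-e_t$ has nonpositive inner product with the sum of the earlier such differences. Respond with $e_t$, and move to the child carrying $\pi$.

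Let $y$ be the indicator of the resulting path, and let $s=e_1+\dots+e_T$. Our choice of signs gives $\|s-\Pi y\|^2\le6T^2/d$. Since $h_1(x)\ge\langle x,\Pi y\rangle-\psi(y)$,

$$\Psi(s)\le\psi(y)+h_1(0)+\frac{\|s-\Pi y+\nabla h_1(0)\|^2}{2\eta}.$$

By (5), the right side is at most $6TL^2+T+o(1)$ as the smoothing radius tends to zero, uniformly over all plays. Fix the radius so that it is at most $B$. Then $F^*(s)=\Phi(s)\le\log2<1$. ∎

### C. The Matching Bound

**Theorem 2.** *For every $n$, $\lambda$ and $0<\epsilon\le R/64$,*

$$N(\lambda,\epsilon)\ge\Big\lfloor\frac{c\,U}{\log^{5/2}(en)}\Big\rfloor .$$

*The bound is witnessed by a single $C^\infty$ known function and by quadratic unknown functions. It remains valid with the additional information listed in Lemma 5.*

*Proof.* Let $T$ be the right side. We may assume $T\ge1$, so that $U\ge1/c$ is large.

Let $m$ be the first index with $m\lambda_m<U^2/9$. It exists because $\lambda_{n+1}=0$. Taking $j=m$ in (1) shows that $m>2U/3$. Taking $j=\lceil U/4\rceil\le U/3$ then shows that

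$$\sum_{j\le i<m}\lambda_i\ge U^3/27.$$

Hence some index $q$ with $U/4\le q<m$ has $q\lambda_q\ge U^3/(27\log(en))$. By the choice of $m$ and monotonicity,

$$\lambda_i\ge\max\Big\{\frac{U^2}{9i},\ \frac{U^3}{27q\log(en)}\Big\}\qquad\text{for all }i\le q.\tag{8}$$

Put $d=\lfloor q/3\rfloor$. For small $c$, we have $d\ge q/4\ge4T$ and $3d\le n$. Take $F$ from Lemma 6 and $f$ from Lemma 5. The function $f$ is minimized at $0$, and its Hessian has rank at most $d$. For $i\le d$,

$$\operatorname{eig}_i(\nabla^2f)=512T\operatorname{eig}_i(\nabla^2F)\le C\log^5(en)\Big(\frac{T^2}i+\frac{T^3}q\Big).$$

By (8), this is at most $\lambda_i$ when $c$ is small enough. Thus $f\in\mathcal F(\lambda)$, and Lemma 5 applies. ∎

## VI. Analysis for the Case where One Matrix Bounds All Hessians

Let $N_{\rm fix}(\lambda,\epsilon)$ be the supremum of $N(f^k,\epsilon)$ over those $f^k\in\mathcal F(\lambda)$ that satisfy $\nabla^2f^k(x)\preceq H$ for all $x$, for some fixed matrix $H$ with eigenvalues $\lambda_i$. This includes every quadratic in $\mathcal F(\lambda)$. Define

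$$Q=\min_{1\le j\le n+1}\{j+\sqrt{\lambda_j/\sigma}\}.$$

**Theorem 3.** *For $0<\epsilon\le R/64$,*

$$\lfloor Q/27\rfloor\le N_{\rm fix}(\lambda,\epsilon)\le C\,Q\Lambda\log\Big(2+\frac{\lambda_1R^2}{\sigma\epsilon^2}\Big).$$

*The lower bound is witnessed by a quadratic known function.*

*Proof.* Let $j$ attain $Q$, and let $V$ be the span of the first $j-1$ eigenvectors of $H$. For $s\in K$, a unit vector $g\perp V$ and $t>0$,

$$t\langle s-\nabla f(\bar x),g\rangle\le\Delta+\lambda_jt^2/2.$$

Optimizing over $t$ shows that $K$ lies within distance $\sqrt{2\lambda_j\Delta}$ of $\nabla f(\bar x)+V$. Lemma 4 with $T=Q$ therefore halves $\Delta$ with $CQ\Lambda$ reports. The upper bound follows as in Theorem 1.

For the lower bound, assume $T=\lfloor Q/27\rfloor\ge1$, and take $d=4T$ and $F=T\|x\|^2/2$. Then $n\ge Q-1\ge3d$ and $\lambda_d\ge(Q-d)^2\ge512T^2$. The quadratic $f$ of Lemma 5 thus lies in $\mathcal F(\lambda)$. ∎

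**Remark 2.** In the scenario of the Introduction, least-squares and binary logistic losses have Hessians bounded by a multiple of the second-moment matrix of the known features. The upper bound of Theorem 3 applies to them with that spectrum, provided that they have a minimizer in $\mathcal A$. If only pointwise eigenvalue bounds are available, Theorem 2 shows that the same guarantee can fail.

## VII. Algorithm and Examples

### A. Algorithm

The procedure behind Theorem 1 is collected below, with $\sigma=1$.

**Algorithm 1: Shrinking the set of possible minimizers**

1. Request $r(0)$. Set $\omega\leftarrow\omega_0$, $\Delta\leftarrow2\lambda_1R^2$ and $\alpha\leftarrow1/(2U)$.
2. While $2\Delta>\epsilon^2$:
   1. Form $\bar x,\bar s,K$ from $\omega$, and choose $Y$ as in the proof of Theorem 1.
   2. Set $\tau\leftarrow\sqrt{U\Delta}/5$, $p\leftarrow\bar s$ and $S\leftarrow\{\omega\le-\Delta/2\}$.
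   3. While $S\ne\emptyset$: set $z\leftarrow z(S)$, request the report at $y=(1-\alpha)p+\alpha z$, and set $S\leftarrow S\cap\{\omega_y\le-\Delta/2\}$. If $\operatorname{dist}(z,S)\le5\tau$, set $p\leftarrow y^+$.
   4. Replace $\omega$ by a $\Delta/2$-certificate, and halve $\Delta$.
3. Return $\bar{\mathcal B}(\bar x,\epsilon)$, with $\bar x$ formed from the final certificate.

### B. Examples

We take $\sigma=1$, $\kappa\ge1$ and $\epsilon=R/64$. The estimates below hold up to rounding, logarithmic factors in $n$ and $\kappa$, and constants depending on $a$.

*Power-law spectra.* For $\lambda_i=\kappa i^{-a}$, the theorems give the following.

| Decay | $N_{\rm fix}$ | $N$ |
|---|---|---|
| $a\ge1$ | $\min\{n,\kappa^{1/(a+2)}\}$ | $\min\{n,\kappa^{1/(a+2)}\}$ |
| $0\le a<1$ | $\min\{n,\kappa^{1/(a+2)}\}$ | $\min\{n,(\kappa n^{1-a})^{1/3},\kappa^{1/2}\}$ |

For $a\ge1$, the upper bound follows from $m=n+1$ and $j\approx\min\{n,\kappa^{1/(a+2)}\}$ in (1), and the lower bound follows from Theorem 3. For $a<1$, every $m\le n$ has $m\lambda_m\ge\kappa$. It is therefore enough to consider $j=m=1$ and the choices with $m=n+1$.

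In particular, when $a<1$ and $n$ is polynomial in $\kappa$ with $n\ge\kappa^{1/(2-2a)}$, the decay gives no polynomial gain over ordinary acceleration. At $a=1$, the exponent is at most $1/3$ in every polynomial dimension. Quadratic known functions show no such jump.

*A few stiff directions.* Let $1\le k\le n/2$ and $\kappa\le n^3$. Suppose the first $k$ bounds equal $n^3$ and the others equal $\kappa$. Then

$$N_{\rm fix}\approx\min\{n,\ k+\sqrt\kappa\},\qquad N\approx\min\{n,\ k+\sqrt{k\kappa},\ k+(n\kappa)^{1/3}\}.$$

With $k=\sqrt\kappa$ and $n=\kappa^2$, fixed stiff directions cost about $\kappa^{1/2}$ reports, while turning ones cost about $\kappa^{3/4}$.

## VIII. Conclusions

We studied how many minimizer locations of an unknown strongly convex function are needed to shrink the set of possible minimizers of its sum with a known convex function. For deterministic procedures, we determined the worst-case number up to logarithmic factors, for every dimension and every sequence of pointwise bounds on the Hessian eigenvalues of the known function. It can exceed the number for quadratic known functions by a polynomial factor.

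The lower bound does not cover randomized procedures, and it does not grow as $\epsilon\to0$. The upper bound assumes exact reports and does not address running time. These points remain open, as does the case in which each report is only a small region containing the minimizer.
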